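# Optimal Minimal Margin Lower Bounds with Hadamard Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of base hypotheses that boosting needs in order to approach the best minimal margin was determined by [Grønlund et al., 2019]. Their lower bound uses a base class drawn at random. It leaves open whether their algorithm can be improved on structured classes, in particular on the Hadamard matrices for which [Nie et al., 2013] posed the problem.

We show that no Hadamard matrix admits an improvement. Labelling the data by one column and flipping some labels at random gives a separable data set on which even zero training error requires the worst-case number of hypotheses. We also construct Hadamard matrices for which the game of Nie et al. has the largest possible gap, up to a constant, for all numbers of hypotheses at once. The corrected form of their conjecture therefore holds for these matrices, although it fails for Sylvester's matrix.

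## 1 Introduction

A boosting algorithm builds a classifier as a weighted vote over base hypotheses. Its accuracy on new data is commonly explained through the margins of the training points [Schapire et al., 1998]. Write the base class as a matrix $A$, with one row for each of the $n$ training points and one column for each hypothesis. Given labels $y\in\{-1,+1\}^n$ and weights $w\neq0$, the margin of point $i$ is
$$\mathrm{margin}(i)=\frac{y_i(Aw)_i}{\|w\|_1}.$$
A point is classified correctly when its margin is positive. Let $\rho^*$ be the largest minimal margin over all $w$. A combination with minimal margin $\rho^*-v$ has *gap* $v$, and the aim is to get a small gap with a small number $T=\|w\|_0$ of hypotheses.

The algorithm SparsiBoost of [Grønlund et al., 2019] has gap $O(\sqrt{\lg(n/T)/T})$ for $T\le n/2$. Its authors prove that this is optimal in the worst case, using a matrix with random entries. In applications the base class is fixed in advance, so one may hope to do better on classes with structure. Hadamard matrices, the $\pm1$ matrices $H$ with $H^\top H=nI$, are the natural test. They include the class of parities, and [Nie et al., 2013] had conjectured that they give the hardest instances. Grønlund et al. showed that the conjectured rate is too large when $T=n^{1-o(1)}$. Their work does not decide whether Hadamard matrices attain the correct rate.

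We prove that they do, in two senses. Every Hadamard matrix attains the rate for suitable labels. In the specific game of Nie et al., where there are no labels to choose, some Hadamard matrices attain it and others do not.

### 1.1 Previous Work on Minimal Margin and Hadamard Matrices

**Upper Bounds.** AdaBoostV [Rätsch and Warmuth, 2005] reaches gap $v$ with $O(\lg(n)/v^2)$ hypotheses. SparsiBoost reduces this to $O(\lg(2+nv^2)/v^2)$. It rests on a Sparsification Theorem derived from [Spencer, 1985]: if $A$ has $n$ rows and entries in $[-1,1]$, and $\|w\|_1=1$, then some $w'$ with $\|w'\|_1=1$ and $\|w'\|_0\le T$ satisfies
$$\|Aw-Aw'\|_\infty=O\Big(\sqrt{\lg(2+n/T)/T}\Big).$$
Moreover, $w'$ is non-negative if $w$ is. [Reis and Rothvoss, 2022] extend this to other norms.

**Lower Bounds.** [Klein and Young, 1999] proved a gap of $\Omega(\sqrt{\lg(n)/T})$ for $T$ from $\lg n$ up to roughly $\sqrt n$. [Grønlund et al., 2019] proved a gap of $\Omega(\sqrt{\lg(n/T)/T})$ for $T$ up to a constant fraction of $n$. Both use random matrices.

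**The Hadamard Game.** Call a Hadamard matrix $H$ *normalized* if its first row is all ones, and let $\hat H$ be $H$ without that row. [Nie et al., 2013] stack $\hat H$ on top of $-\hat H$, use the result as the matrix of margins, and allow convex combinations of columns. The minimal margin of $w$ is then $-\|\hat Hw\|_\infty$, and uniform weights attain the optimum $0$. The best gap with $T$ hypotheses is
$$\mathrm{gap}_T(H)=\min_{w\in\Delta_T}\|\hat Hw\|_\infty,$$
where $\Delta_T$ is the set of probability vectors with at most $T$ non-zero entries. Since $1+\|\hat Hw\|_2^2=n\|w\|_2^2\ge n/T$, they obtain
$$\mathrm{gap}_T(H)\ge 1/\sqrt{2T}\qquad\text{for }T\le n/2.\tag{1}$$
They conjectured that the gap is $\Omega(\sqrt{\lg(n)/T})$ for $T$ from $\lg n$ to a constant fraction of $n$. By the Sparsification Theorem, $\lg n$ must be replaced by $\lg(n/T)$. We call the resulting statement the *corrected conjecture*. They also conjectured that no other $\pm1$ matrix of the same shape as $\hat H$, with optimum $0$, has a larger gap.

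Sylvester's matrix $S_n$ has order $n=2^k$ and entries $(-1)^{b\cdot d}$ for $b,d\in\mathbb F_2^k$. A solution to its game is a small-bias distribution, so gap $v$ requires $T=\Omega(\lg(n)/(v^2\lg(1/v)))$ for $1/\sqrt n\le v<1/2$ [Alon et al., 1992, Alon, 2009]. When $v$ is polynomially small in $n$, this is no better than (1).

### 1.2 Our Results on Hadamard Matrices

Our first result, Theorem 2.1, applies to every Hadamard matrix. Label the points by one column and flip the labels of $M$ random points, where $\ln n\le M\le n/C$. With good probability, the data is separable with margin $\Omega(\sqrt{\lg(n/M)/M})$, yet every combination of $M/20$ hypotheses makes at least $M/4$ mistakes. Hence, for every $C/\sqrt n\le v\le 1/C$, there are labels with $\rho^*\ge v$ for which zero training error requires
$$T=\Omega\big(\lg(nv^2)/v^2\big)$$
hypotheses. This matches SparsiBoost. It strengthens the lower bound of Grønlund et al. in two ways: the base class is fixed and may be explicit, and the bound holds for merely classifying the data correctly. The same argument shows that the Sparsification Theorem is optimal for each individual Hadamard matrix.

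The main step is to establish the margin. Orthogonality alone gives $\Omega(1/\sqrt M)$. We gain the logarithm by using the Riesz product of the flipped rows as the weight vector. Such products are usually analysed with a group structure, which a general Hadamard matrix lacks. We use two martingale estimates in its place.

Our second result, Theorem 3.1, proves the corrected conjecture for a suitable matrix. For every large power of two $n$, there is a single normalized Hadamard matrix $H$ with
$$\mathrm{gap}_T(H)=\Theta\Big(\sqrt{\lg(n/T)/T}\Big)\qquad\text{for all }\lg n\le T\le n/2.$$
It is obtained from Sylvester's doubling construction by shuffling the rows during the last $\lceil\lg\lg n\rceil$ doublings.

The shuffling cannot be omitted. In Section 4 we observe that a standard small-bias construction gives $\mathrm{gap}_T(S_n)=O(1/\sqrt T)$ for $T\ge n^{\Omega(1)}$. Together with Theorem 3.1, this refutes the second conjecture of Nie et al. by a factor $\Omega(\sqrt{\lg n})$. By (1) and the Sparsification Theorem, no larger factor is possible.

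### 1.3 Connections to Sparse Fourier Approximation

By the sampling argument of [Bruck and Smolensky, 1992], a Boolean function on $k$ bits that has margin $v$ with respect to parities is the sign of a polynomial with $O(k/v^2)$ monomials. Our first result, applied to $S_n$, shows that this is tight for $2^{-(1/2-\delta)k}\le v\le1/C$, for any fixed $\delta>0$. It also shows that the logarithm in the sparse trigonometric approximation bound of [DeVore and Temlyakov, 1995] is necessary.

The closest earlier construction concerns parities and constant margin. Following [Méla, 1982], [Cheung et al., 2024] use Riesz products to show that the Hamming ball of radius one has bounded approximate spectral norm. [Datta et al., 2023] deduce that there are $2^{\Omega(k^2)}$ Boolean functions with this property. Our proof extends that idea to all margins and to matrices without a group structure. Passing from many different functions to a sparsity lower bound is a standard counting step; see for instance [Temlyakov, 2013].

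## 2 Lower Bound for Every Hadamard Matrix

We work with a slightly wider family of matrices. Call $A\in[-K,K]^{n\times n}$ *$K$-flat* if $A^\top A=nI$ and the first column of $A$ is the all-ones vector $\mathbf 1$. Negating a row together with its label changes no margin. Thus any Hadamard matrix may be treated as $1$-flat, with any chosen column as its first.

Draw $p_1,\dots,p_M$ independently and uniformly from $\{1,\dots,n\}$. Let $P=\{p_1,\dots,p_M\}$, let $\mathbf 1_P$ be its indicator vector, and set $y=\mathbf 1-2\cdot\mathbf 1_P$. These are the labels of the first column, flipped on $P$.

**Theorem 2.1.** *For every $K\ge1$ there are constants $c,C>0$ such that the following holds. Let $A$ be $K$-flat and let $M$ be a positive integer with $\ln n\le M\le n/C$. With probability at least $1-3(M/n)^{1/4}>0$:*

1. *Some $w$ with $\|w\|_1=1$ has $y_i(Aw)_i\ge c\sqrt{\lg(n/M)/M}$ for all $i$.*
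2. *Every $w\in\mathbb R^n$ with $\|w\|_0\le M/20$ has $y_i(Aw)_i\le0$ for at least $M/4$ indices $i$.*

Throughout this section we keep these assumptions and write $r=n/M$. By the choice of $C$, we may assume that $r$ is large in terms of $K$. Then $n$ and $M$ are large too. The theorem follows from two lemmas.

**Lemma 2.1.** *With probability at least $1-2/r$, for every $w$ with $\|w\|_0\le M/20$, the set $Q(w)=\{i:(Aw)_i<0\}$ satisfies $|Q(w)\triangle P|\ge M/4$.*

**Lemma 2.2.** (Interpolation Lemma) *With probability at least $1-2r^{-1/4}$, there is a $w$ with $\|Aw-\mathbf 1_P\|_\infty\le1/4$ and $\|w\|_1=O(K^3\sqrt{M/\ln r})$.*

*Proof of Theorem 2.1.* Suppose both conclusions hold. Every $i\in Q(w)\triangle P$ has $y_i(Aw)_i\le0$, which proves the second claim. For the first, take $w$ from Lemma 2.2 and let $w'=(1,0,\dots,0)-2w$. Then $\|Aw'-y\|_\infty\le1/2$, so $y_i(Aw')_i\ge1/2$ for all $i$. Since $M\ge\ln r$, we have $\|w'\|_1=O(K^3\sqrt{M/\ln r})$. Normalizing $w'$ proves the claim. ∎

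**Corollary 2.1.** *Let $A$ be $K$-flat. The following hold with constants depending only on $K$.*

1. *For $\ln n\le T\le n/C$, there are labels for which every combination of $T$ columns has gap $\Omega(\sqrt{\lg(n/T)/T})$.*
2. *For the same $T$, there is a $w$ with $\|w\|_1=1$ such that $\|Aw-Aw'\|_\infty=\Omega(\sqrt{\lg(n/T)/T})$ for every $w'$ with $\|w'\|_0\le T$, whatever its norm.*
3. *For $C/\sqrt n\le v\le1/C$, there are labels with $\rho^*\ge v$ for which every combination with zero training error uses $\Omega(\lg(nv^2)/v^2)$ columns.*

*Proof.* Apply Theorem 2.1 with $M=20T$, and let $w$ be the vector from its first claim. For every $w'$ with $\|w'\|_0\le T$, some point has $y_i(Aw')_i\le0$, while $y_i(Aw)_i=\Omega(\sqrt{\lg(n/T)/T})$. This gives the first two statements. The third is a change of variables, carried out in Appendix A. ∎

**Trigonometric Polynomials.** Let $f$ be a trigonometric polynomial of degree $D$ whose coefficients have $\ell_1$-norm at most one. [DeVore and Temlyakov, 1995] show that $f$ can be approximated uniformly to within $O(\sqrt{\lg(2+D/m)/m})$ by a sum of $m$ exponentials with integer frequencies. This is optimal for $\ln D\le m\le D/C$.

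To see this, let $n=2D+1$ and evaluate the functions $\cos jx+\sin jx$, for $|j|\le D$, at the $n$ multiples of $2\pi/n$. With the column $j=0$ placed first, this gives a $\sqrt2$-flat matrix. On these points, the real part of any sum of $m$ exponentials is a combination of at most $2m$ columns. The second statement of Corollary 2.1, with $T=2m$, now gives a hard real polynomial whose coefficients have $\ell_1$-norm at most $\sqrt2$.

### 2.1 Counting Sparse Classifiers

We first show that sparse classifiers are too few to come close to a random set.

*Proof of Lemma 2.1.* We have $\mathbb E[M-|P|]\le\binom M2/n\le M/(2r)$. Hence $|P|\ge M/2$, except with probability $1/r$.

If $|P|\ge M/2$ and $|Q\triangle P|<M/4$, then $|Q|\le2M$ and at least $M/4$ of the samples lie in $Q$. For a fixed $Q$ with $|Q|\le2M$, the latter event has probability at most $2^M(2/r)^{M/4}$.

Let $T=\lfloor M/20\rfloor$. As $w$ ranges over the vectors supported on $T$ fixed columns, the sets $Q(w)$ form a family of VC dimension at most $T$. By the Sauer–Shelah lemma, this family has at most $(en/T)^T$ members. Over all supports, there are at most $(en/T)^{2T}\le(20er)^{M/10}$ sets. A union bound gives a failure probability of at most
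$$(20er)^{M/10}\,2^M(2/r)^{M/4}\le(4r^{-3/20})^M\le1/r.\qquad∎$$

### 2.2 Interpolation via Riesz Products

We now prove the Interpolation Lemma. We will twice use the following form of the usual exponential bound for martingales.

**Lemma 2.3.** *Let $X_1,\dots,X_M$ be martingale differences with $|X_t|\le b$ and conditional variances at most $B\sqrt r/n$. Let $\theta=\ln(r)/(4b)$. If $r$ is large in terms of $b$ and $B$, then $\mathbb E\,e^{\theta|X_1+\dots+X_s|}\le4$ for all $s\le M$.*

*Proof.* We have $e^x\le1+x+x^2e^{|x|}$ and $e^{\theta|X_t|}\le r^{1/4}$. So the conditional expectation of $e^{\pm\theta X_t}$ is at most $\exp(B\theta^2r^{3/4}/n)$. Multiplying over at most $M=n/r$ steps gives
$$\mathbb E\,e^{\pm\theta(X_1+\dots+X_s)}\le\exp(B\theta^2r^{-1/4})\le2.$$
Adding the bounds for the two signs proves the lemma. ∎

*Proof of Lemma 2.2.* Let $a_i\in\mathbb R^{n-1}$ be row $i$ of $A$ without its first entry. For $f,g\in\mathbb R^{n-1}$, write $fg$ for the entrywise product and put $\langle f,g\rangle=\frac1n\sum_jf_jg_j$. Since $AA^\top=nI$,
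$$\langle a_i,a_{i'}\rangle=1_{i=i'}-1/n.\tag{2}$$
Since $A^\top A=nI$, a uniformly random index $p$ satisfies, for every fixed $f$,
$$\mathbb E[a_p]=0,\qquad\mathbb E[a_pa_p]=\mathbf 1,\qquad\mathbb E\langle f,a_p\rangle^2=\langle f,f\rangle/n.\tag{3}$$

Set
$$\varepsilon=\frac{1}{2048K^3}\sqrt{\frac{\ln r}{M}},\qquad R_0=\mathbf 1,\qquad R_t=R_{t-1}(\mathbf 1+\varepsilon a_{p_t}).$$
As $\varepsilon K\le1$, all the vectors $R_t$ are non-negative. Let $\mathcal U$ consist of $\mathbf 1$ and all products $a_ia_{i'}$, including those with $i=i'$. Call $R_t$ *good* if
$$\langle R_t,R_t\rangle\le\sqrt r\qquad\text{and}\qquad|\langle R_t-\mathbf 1,u\rangle|\le1/32\ \text{ for all }u\in\mathcal U.$$
The vector $R_0$ is good, and every good $R_t$ has $\langle R_t,\mathbf 1\rangle\le2$. Let $I_t$ be the indicator that $R_0,\dots,R_{t-1}$ are all good. It is determined by $p_1,\dots,p_{t-1}$.

**The products stay good.** By (3), the conditional expectation of $\langle R_t,R_t\rangle$ is $(1+\varepsilon^2)\langle R_{t-1},R_{t-1}\rangle$. So this sequence is a non-negative submartingale, with final mean at most $e^{\varepsilon^2M}\le r^{1/4}$. By Doob's inequality, it ever exceeds $\sqrt r$ with probability at most $r^{-1/4}$.

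Fix $u\in\mathcal U$ and let $X_t=I_t\langle R_{t-1}u,a_{p_t}\rangle$. By (3), these are martingale differences with conditional variances at most $K^4\sqrt r/n$. Since $R_{t-1}\ge0$, we also have $|X_t|\le I_tK^3\langle R_{t-1},\mathbf 1\rangle\le2K^3$. Lemma 2.3 with $b=2K^3$ gives, for each $s\le M$,
$$\Pr\Big[\varepsilon\Big|\sum_{t\le s}X_t\Big|>\frac1{32}\Big]\le4\exp\Big(-\frac{\ln r}{256K^3\varepsilon}\Big)=4e^{-8\sqrt{M\ln r}}\le4n^{-4}.$$
For the last step, note that $M\ln(n/M)$ increases with $M$ up to $n/e$. It is therefore at least $\ln(n)\ln(n/\ln n)\ge\frac14\ln^2n$.

If $R_0,\dots,R_{s-1}$ are good, then $\langle R_s-\mathbf 1,u\rangle=\varepsilon\sum_{t\le s}X_t$. Take a union bound over the at most $2n^3$ pairs $(u,s)$ and induct on $s$. It follows that $R_0,\dots,R_M$ are all good, except with probability $r^{-1/4}+8/n$. Call this event $G$.

**The last product nearly interpolates.** Define
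$$w^{(0)}=\Big(\frac Mn,\ \frac{R_M-\mathbf 1}{\varepsilon n}\Big)\in\mathbb R^n.$$
On $G$ we have $\|w^{(0)}\|_1\le1+3/\varepsilon\le4/\varepsilon$. Let $m_i$ be the number of $t$ with $p_t=i$, and let
$$Z_i=\sum_{t=1}^MI_t\,\langle(R_{t-1}-\mathbf 1)a_i,\ a_{p_t}\rangle.$$
We have $R_M-\mathbf 1=\varepsilon\sum_tR_{t-1}a_{p_t}$. Together with (2), this shows that on $G$,
$$(Aw^{(0)})_i=\frac Mn+\sum_{t=1}^M\langle R_{t-1}a_i,a_{p_t}\rangle=m_i+Z_i.\tag{4}$$

By (3), the terms of $Z_i$ are martingale differences. Their conditional variances are at most $2K^2\sqrt r/n$, because $(x-1)^2\le x^2+1$ for $x\ge0$. Each term equals $I_t\langle R_{t-1}-\mathbf 1,a_ia_{p_t}\rangle$ with $a_ia_{p_t}\in\mathcal U$, so it is at most $1/32$ in absolute value. Thus Lemma 2.3 applies with $\theta=8\ln r$. Write $x_+=\max(x,0)$. Since $(x_+)^2\le e^{\theta x}$, we get
$$\mathbb E\big[(|Z_i|-1/4)_+^2\big]\le4e^{-\theta/4}=4/r^2.$$

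**Removing the remaining errors.** Let $z_i$ be $Z_i$ clipped to $[-1/4,1/4]$, and let
$$\xi_i=(m_i-1)_++(Z_i-z_i).$$
Then
$$\mathbb E\|\xi\|_2^2\le2\sum_i\mathbb E[m_i(m_i-1)]+\frac{8n}{r^2}\le\frac{10M}r.$$
By Markov's inequality, $\|\xi\|_2\le1/\varepsilon$ except with probability $10\ln(r)/r$. The vector $w^{(1)}=A^{-1}\xi$ satisfies
$$\|w^{(1)}\|_1\le\sqrt n\,\|w^{(1)}\|_2=\|\xi\|_2.$$

Suppose that $G$ holds and $\|\xi\|_2\le1/\varepsilon$, and put $w=w^{(0)}-w^{(1)}$. Then $\|w\|_1\le5/\varepsilon$, and (4) gives $Aw=\mathbf 1_P+z$, where $\|z\|_\infty\le1/4$. The total failure probability is at most $r^{-1/4}+8/n+10\ln(r)/r\le2r^{-1/4}$. ∎

## 3 Lower Bound for the Hadamard Game

In the game of Nie et al. the only freedom is the matrix. To *shuffle* a normalized Hadamard matrix, keep its first row, permute the other rows uniformly at random, and multiply each of them by an independent uniform sign. Our matrix is produced by Algorithm 1.

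> **Algorithm 1: Shuffled Doubling**
>
> **Input:** A large power of two $n=2^k$.
>
> **Output:** A normalized Hadamard matrix of order $n$.
>
> 1. Form a complete binary tree of depth $J=\lceil\lg k\rceil$. Process its nodes $x$ from the leaves upward, using steps 2–4.
> 2. If $x$ is a leaf, let $L_x$ be Sylvester's matrix of order $n/2^J$.
> 3. If $x$ has children $x_0$ and $x_1$, let $L_x=\begin{pmatrix}H_{x_0}&H_{x_1}\\H_{x_0}&-H_{x_1}\end{pmatrix}$.
> 4. Let $H_x$ be a shuffle of $L_x$, using fresh randomness.
> 5. **Return** $H=H_{\mathrm{root}}$.

Every $L_x$ and $H_x$ is a normalized Hadamard matrix. A node at depth $j$ corresponds to a block of $n/2^j$ columns of $H$.

**Theorem 3.1.** *There is a constant $c>0$ such that for every sufficiently large power of two $n$, with probability at least $1-1/n$, the output of Algorithm 1 satisfies*
$$\mathrm{gap}_T(H)\ge c\sqrt{\lg(n/T)/T}\qquad\text{for all }\lg n\le T\le n/2.$$

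For $n/C<T\le n/2$, where $C$ is any constant, this follows from (1). So fix $T$ with $k\le T\le n/C$ for a large constant $C$. Throughout this section, write
$$r=n/T,\qquad\ell=\lg r,\qquad v=\frac1{400}\sqrt{\ell/T}.$$
We may assume that $r$ is large. Note that $\ell\le k\le T$. The main step is a bound for one weight vector.

**Lemma 3.1.** *For every fixed $w\in\Delta_T$, we have $\Pr[\|\hat Hw\|_\infty\le v]\le e^{-T\sqrt r}$.*

To pass to all weight vectors, we round them using Spencer's theorem in its linear discrepancy form.

**Theorem 3.2** ([Spencer, 1985, Lovász et al., 1986]). *There is a constant $C_1$ such that for every $B\in[-1,1]^{n\times n}$ and $x\in\mathbb R^n$, some $z$ with $z_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ for all $i$ satisfies $\|B(x-z)\|_\infty\le C_1\sqrt n$.*

*Proof of Theorem 3.1.* Let $W$ be the set of vectors $z/\|z\|_1$, where $z\ne0$ is a non-negative integer vector with $\|z\|_0\le T$ and $\|z\|_1\le n$. This set does not depend on $H$, and
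$$|W|\le\binom nT\binom{n+T}T\le(2er)^{2T}.$$
By Lemma 3.1, the probability that some $\tilde w\in W$ has $\|\hat H\tilde w\|_\infty\le v$ is at most $(2er)^{2T}e^{-T\sqrt r}\le e^{-T}$.

Suppose that $w\in\Delta_T$ has $\|\hat Hw\|_\infty\le v/4$. Put $D=4C_1\sqrt n/v$. Then $D\le1600C_1T\sqrt r\le n/2$. Apply Theorem 3.2 to $H$ and $Dw$. This gives a non-negative integer vector $z$, supported within the support of $w$, with $\|H(w-z/D)\|_\infty\le v/4$.

The first row of $H$ shows that $D/2\le\|z\|_1\le2D\le n$. The other rows show that $\|\hat Hz\|_\infty\le Dv/2$. Hence $\tilde w=z/\|z\|_1$ lies in $W$ and has $\|\hat H\tilde w\|_\infty\le v$.

We conclude that $\Pr[\mathrm{gap}_T(H)\le v/4]\le e^{-T}$. The sum of these probabilities over $T\ge k$ is at most $2e^{-k}\le1/n$. ∎

The proof of Lemma 3.1 occupies the rest of the section. We cut the tree at a level with about $\ell$ nodes. A row of $H$ then resembles a concatenation of independent signed rows, one from each of these nodes. We show that such an idealized row has a large inner product with $w$ with probability $\Omega(r^{-1/100})$. We then reveal many rows of $H$ in turn, and show that each is close to idealized given the earlier ones.

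### 3.1 Preliminaries

We need to turn a lower bound on an exponential moment into a lower bound on a tail. The argument is that of [Hoffmann-Jørgensen, 1974].

**Lemma 3.2.** *Let $X_1,\dots,X_N$ be independent symmetric random variables with $|X_i|\le v$, let $X$ be their sum, and let $\lambda>0$. If $\mathbb Ee^{\lambda X}>2e^{\lambda v}$, then $\Pr[|X|>v]>e^{-2\lambda v}/4$.*

*Proof.* Let $p=\Pr[|X|>v]$ and $Y_i=X_1+\dots+X_i$. Lévy's inequality says that, for any fixed ordering of the terms, some partial sum exceeds $v$ in absolute value with probability at most $2p$. In particular, for every $s$,
$$\Pr\Big[\max_{i\ge s}|Y_i-Y_s|>v\Big]\le2p.$$

Put $\tau_0=0$, and let $\tau_m$ be the first $i>\tau_{m-1}$ with $|Y_i-Y_{\tau_{m-1}}|>v$, if there is one. Let $m^*$ be the largest $m$ for which $\tau_m$ exists. By independence, $\Pr[m^*\ge m]\le(2p)^m$. Between consecutive times the sum changes by at most $2v$, so $|X|\le(2m^*+1)v$. If $p\le e^{-2\lambda v}/4$, we get
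$$\mathbb Ee^{\lambda X}\le e^{\lambda v}\sum_{m\ge0}(2pe^{2\lambda v})^m\le2e^{\lambda v}.\qquad∎$$

Next we choose the depth $j$ at which to cut the tree. Write $N=2^j$.

- **Case A: $v\le2^{-J}$.** Let $j=\lceil\lg\ell\rceil\le J$. Then $v\le1/N$.
- **Case B: $v>2^{-J}$.** Let $j=J$. Then $v>1/N>1/(2k)$. This implies $T\le k^3$, and hence $\ell\ge k/2$.

In both cases $\ell\le N\le4\ell$. Put $q=n/N$, and note that $q\ge Tr/(4\ell)\ge2T$.

Fix $w\in\Delta_T$, and condition on the shuffles at all nodes of depth greater than $j$. This fixes the unshuffled matrices $L_1,\dots,L_N$ at depth $j$, each of order $q$. Split $w$ into the corresponding blocks $w^{(1)},\dots,w^{(N)}$, and let $\mu_i=\|w^{(i)}\|_1$.

**Lemma 3.3.** *If $\|\hat Hw\|_\infty\le v$, then for all $i$,*
$$\|\hat L_iw^{(i)}\|_\infty\le v\qquad\text{and}\qquad\mu_i\le1/N+v.\tag{5}$$

*Proof.* For a node $x$, let $w^{(x)}$ be its block of $w$ and let $\mu_x=\|w^{(x)}\|_1$. Shuffling does not change $\|\hat L_xw^{(x)}\|_\infty$. Suppose that this norm is at most $v$ at an internal node $x$.

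The entries of $\hat L_xw^{(x)}$ are $\mu_{x_0}-\mu_{x_1}$ and the entries of the two vectors $\hat H_{x_0}w^{(x_0)}\pm\hat H_{x_1}w^{(x_1)}$. So both children satisfy the same norm bound, and each has mass at most $(\mu_x+v)/2$. Induction from the root proves (5). ∎

Condition (5) depends only on what we have conditioned on. If it fails, the event in Lemma 3.1 has conditional probability zero. We therefore assume (5) from now on.

### 3.2 An Idealized Row

For each $i$, let $X_i$ be a uniformly random entry of $\hat L_iw^{(i)}$ multiplied by a uniform sign, with all choices independent. Let $X=\sum_iX_i$.

**Lemma 3.4.** *We have $\Pr[|X|>v]\ge\eta$, where $\eta=r^{-1/100}/4$.*

*Proof.* Let $\lambda=\sqrt{\ell T}$. Then $\lambda v=\ell/400$ and $e^{2\lambda v}\le r^{1/100}$. By (5), $|X_i|\le v$. For large $r$ we have $e^{\ell/108}>2e^{\lambda v}$, so by Lemma 3.2 it suffices to prove
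$$\mathbb Ee^{\lambda X}\ge e^{\ell/108}.\tag{6}$$
We use that $\ln\cosh x$ is convex and increasing for $x\ge0$, and is at least $x^2/3$ on $[0,1]$.

**Case A.** Here (5) gives $\mu_i\le2/N$. Let $T_i=\|w^{(i)}\|_0$ and $s_i=(\mathbb EX_i^2)^{1/2}$. Whenever $T_i\ge1$, orthogonality and $T_i\le q/2$ give
$$s_i^2=\frac{q\|w^{(i)}\|_2^2-\mu_i^2}{q-1}\ge\mu_i^2\Big(\frac1{T_i}-\frac1q\Big)\ge\frac{\mu_i^2}{2T_i}.$$
At most $N/8$ blocks have $T_i>8T/N$, and their total mass is at most $1/4$. Summing over the other blocks gives
$$\sum_is_i\ge\frac34\sqrt{\frac N{16T}}\ge\frac16\sqrt{\frac NT}.$$

The function $\cosh\sqrt x$ is convex, so $\mathbb Ee^{\lambda X_i}=\mathbb E\cosh(\lambda X_i)\ge\cosh(\lambda s_i)$. Since $\ell\le N$, we obtain
$$\ln\mathbb Ee^{\lambda X}\ge N\ln\cosh\Big(\frac\lambda N\sum_is_i\Big)\ge N\ln\cosh\Big(\frac16\sqrt{\ell/N}\Big)\ge\frac\ell{108}.$$

**Case B.** Here (5) gives $\mu_i\le2v$, and every $L_i$ is Sylvester's matrix. Let $b$ be uniform over all its rows, including the first, and let $\sigma$ be a uniform sign. Then
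$$\mathbb E\cosh\big(\lambda(L_iw^{(i)})_b\big)=\mathbb E\prod_d\Big(\cosh(\lambda w^{(i)}_d)+\sigma(-1)^{b\cdot d}\sinh(\lambda w^{(i)}_d)\Big).$$
Expand the product. Every product of the variables $\sigma(-1)^{b\cdot d}$ has mean $0$ or $1$, and all coefficients are non-negative. So the expectation is at least
$$\Pi_i=\prod_d\cosh(\lambda w_d^{(i)})\ge1.$$
The first row contributes $\cosh(\lambda\mu_i)/q\le r^{1/100}/q$ to this expectation. Removing it gives
$$\mathbb Ee^{\lambda X_i}\ge\Pi_i\,(1-r^{1/100}/q).$$

We have $(1-r^{1/100}/q)^N\ge1-N^2r^{1/100}/n\ge1/2$. Now apply convexity of $\ln\cosh$ to $T$ coordinates containing the support of $w$. As $\lambda\le T$,
$$\mathbb Ee^{\lambda X}\ge\frac12\prod_i\Pi_i\ge\frac12\cosh(\lambda/T)^T\ge\frac12e^{\ell/3}.$$
This proves (6). ∎

### 3.3 The Exposure Argument

It remains to compare the rows of $H$ with the idealized row.

*Proof of Lemma 3.1.* We reveal parts of the shuffles at depths $0,\dots,j$ in $m=\lfloor\eta q/(4N)\rfloor$ rounds. To *query* position $b$ at a node $x$ is to reveal which row of $L_x$ was placed in position $b$ of $H_x$, and with which sign. Round $t$ begins by querying position $t+1$ at the root.

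Suppose a query is made at a node $x$ of depth less than $j$. The revealed row of $L_x$ consists of row $b'$ of $H_{x_0}$ followed by plus or minus row $b'$ of $H_{x_1}$, for some $b'$. If $b'$ is the first position, or has already been queried at the children, we call the round *spoiled* and make no query below $x$ in this round. Otherwise we query position $b'$ at both children.

Each node is thus queried at most once per round, always at a new position other than the first. Given everything revealed before, the answer is uniform over the rows of $\hat L_x$ not yet revealed, and has an independent uniform sign.

Consider round $t\le m$, and condition on the earlier rounds.

- At a node of depth less than $j$, at least $2q-t\ge q$ rows remain. At most $t$ of them spoil the round: one for the first position, and at most one for each position queried earlier at the children. There are fewer than $N$ such nodes, so the round is spoiled with probability at most $Nt/q$.
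- If the round is not spoiled, all $N$ nodes at depth $j$ are queried. Given the answers above them, their answers are independent. Each is within total variation distance $(t-1)/(q-1)\le t/q$ of a uniform signed row of $\hat L_i$.

In an unspoiled round, row $t+1$ of $H$ is the concatenation of the $N$ signed rows at depth $j$, up to signs determined higher in the tree. The fresh uniform signs absorb those signs. So the conditional law of $(Hw)_{t+1}$ is within total variation distance $Nt/q$ of the law of $X$.

By Lemma 3.4, round $t$ is unspoiled and has $|(Hw)_{t+1}|>v$ with conditional probability at least $\eta-2Nt/q\ge\eta/2$. Hence
$$\Pr[\|\hat Hw\|_\infty\le v]\le e^{-\eta m/2}.$$
Finally, for large $r$,
$$\frac{\eta m}2\ge\frac{\eta^2n}{16N^2}\ge\frac{Tr^{0.98}}{4096\,\ell^2}\ge T\sqrt r.$$
The bound holds for every outcome of the deeper shuffles, so it also holds without conditioning. ∎

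## 4 Sylvester's Matrix

Without the shuffles, Algorithm 1 returns Sylvester's matrix, whose game is much easier. The proof below is the standard small-bias construction from dual BCH codes; see [Alon et al., 1992]. We claim only its application to the conjectures.

**Theorem 4.1.** *For $n=2^k$ and $2\le T\le n/2$,*
$$\mathrm{gap}_T(S_n)\le\frac{3\lg n}{\lfloor\lg T\rfloor\sqrt T}.$$

*Proof.* Let $m=\lfloor\lg T\rfloor$ and $s=\lceil k/m\rceil$. Let $F$ be the field with $2^m$ elements, with trace map $\mathrm{Tr}:F\to\mathbb F_2$. Weil's bound [Lidl and Niederreiter, 1997, Theorem 5.38] states that a polynomial $f$ of odd degree over $F$ satisfies
$$\Big|\sum_{x\in F}(-1)^{\mathrm{Tr}f(x)}\Big|\le(\deg f-1)\,2^{m/2}.$$

Choose an injective $\mathbb F_2$-linear map $b\mapsto f_b$ from $\mathbb F_2^k$ into the $F$-span of the monomials $x,x^3,\dots,x^{2s-1}$. For each $x\in F$, there is a $d(x)\in\mathbb F_2^k$ with $\mathrm{Tr}f_b(x)=b\cdot d(x)$ for all $b$. Let $w\in\Delta_T$ be the distribution of $d(x)$ for uniform $x$.

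For $b\ne0$, the polynomial $f_b$ has odd degree at most $2s-1$. Therefore
$$|(S_nw)_b|\le(2s-2)\,2^{-m/2}\le\frac{2k}m\sqrt{\frac2T}.\qquad∎$$

Thus the corrected conjecture fails for $S_n$ whenever $\lg T=\omega(\sqrt{\lg n})$ and $T=o(n)$. At $T=\lfloor\sqrt n\rfloor$, the gap of $S_n$ is $\Theta(1/\sqrt T)$, while the matrix of Theorem 3.1 has gap $\Theta(\sqrt{\lg(n)/T})$. The two games have the same shape and the same optimum, which refutes the second conjecture of [Nie et al., 2013].

## 5 Conclusion

The trade-off achieved by SparsiBoost cannot be improved by more than a constant on any Hadamard base class, even if the goal is only zero training error. In the game of Nie et al., the answer depends on the matrix. Shuffled doubling attains the optimal lower bound for all $\lg n\le T\le n/2$, while Sylvester's matrix meets the elementary bound (1), up to a constant, once $T$ is polynomial in $n$.

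Both of our lower bounds use randomness, for the labels in one case and for the shuffles in the other. We also do not determine $\mathrm{gap}_T(S_n)$ for $T=n^{o(1)}$. That question is the problem of the smallest support of a small-bias distribution.

## A Rewriting the Bound in Terms of the Margin

We prove the third statement of Corollary 2.1. Let $c\le1$ and $C$ be the constants of Theorem 2.1. Suppose that $C'/\sqrt n\le v\le1/C'$ for a sufficiently large constant $C'$. Put $x=nv^2$ and
$$M=\Big\lfloor\frac{c^2\lg x}{2v^2}\Big\rfloor.$$
The assumptions imply $x\ge C'^2$ and $n\ge C'^4$. We check the two conditions on $M$.

1. We have $n/M\ge x/\lg x\ge\sqrt x\ge C$.
2. The function $\lg(nv^2)/v^2$ decreases in $v$ once $nv^2\ge e$. It is therefore at least $C'^2\lg(n/C'^2)\ge C'^2\lg(n)/2$, which gives $M\ge\ln n$.

Theorem 2.1 now provides labels with
$$\rho^*\ge c\sqrt{\lg(n/M)/M}\ge c\sqrt{\lg(x)/(2M)}\ge v.$$
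For these labels, zero training error requires more than $M/20=\Omega(\lg(nv^2)/v^2)$ hypotheses. ∎
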